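\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\spn}{\operatorname{sp}}
\title{\bfseries Tight Error Floors for Independent Learning\\ in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Independent learners in a cooperative system approach global optimality up to an error floor proportional to the dependence level $\cE$. For $n$ agents and discount factor $\gamma$, Jin et al.\ bounded this floor by $\cO(n\cE/(1-\gamma)^3)$ for independent $Q$-learning and by $\cO(n\cE/(1-\gamma)^4)$ for independent natural actor-critic. We prove that the last iterates of both algorithms reach a floor of $\cO(n\cE/(1-\gamma)^2)$ with $\tilde\cO(\epsilon^{-2})$ samples, and that no decentralized policy does better in the worst case. With an agent-wise measure of dependence, the leading constant is also optimal. For the actor-critic, the only change is a constant actor stepsize. A change is necessary: the increasing stepsizes used previously have a worst-case floor of order $n\cE/(1-\gamma)^3$, even with an exact critic. Finally, when the agents' transitions are conditionally independent, the factor $n$ improves to $\sqrt n$, which is again optimal.
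\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), the joint state and action spaces grow exponentially with the number of agents. Independent learning (IL) avoids this growth by letting each agent run a single-agent algorithm on its own states, actions and rewards \cite{tan}. The price is a loss of optimality, since each agent ignores how the others affect its transitions.

Jin, Chen, Lin, Song and Wierman \cite{jin} quantified this price through the \emph{dependence level} $\cE$, the distance from the joint transition kernel to the nearest decoupled one. They proved finite-sample bounds for independent $Q$-learning (IQL) and independent natural actor-critic (INAC). The non-vanishing terms, which we call \emph{floors}, are $8n\gamma\cE/(1-\gamma)^3$ and $8n\gamma\cE/(1-\gamma)^4$, respectively. All values lie in $[0,n/(1-\gamma)]$, so the second bound is informative only when $\gamma\cE\lesssim(1-\gamma)^3$. We ask:
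\begin{center}
\emph{How much optimality must independent learners lose, and do IQL and INAC lose more than that?}
\end{center}
Our contributions are as follows.
\begin{itemize}
\item \textbf{Optimal Floors for IQL and INAC.} We prove last-iterate bounds with floors $4n\gamma\cE/(1-\gamma)^2$ for IQL and $6n\gamma\cE/(1-\gamma)^2$ for INAC. The INAC bound is our main result. It removes two powers of the horizon from the floor and three from the sample complexity. For conditionally independent transitions, we further replace $n$ by $\sqrt n$.
\item \textbf{Matching Lower Bounds.} A loss of order $\min\{n\gamma\cE/(1-\gamma)^2,\,n/(1-\gamma)\}$ is unavoidable for decentralized policies, even if the model is known. In terms of the agent-wise dependence, no algorithm improves our leading constant under the same assumption. With the stepsizes of \cite{jin}, INAC misses the optimal floor by a factor of order $1/(1-\gamma)$.
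\item \textbf{A Last-Iterate Analysis for a Moving Environment.} The model seen by an INAC agent changes whenever the policies change, and it need not converge. We show that the \emph{average} of all critics nearly satisfies the Bellman inequalities that certify the \emph{last} policy. The dependence error is then amplified by the horizon only once.
\end{itemize}

\subsection{Related Literature}

\paragraph{Independent Learning in MARL.} The closest work is \cite{jin}, whose model and algorithms we use. We quote the bounds in its arXiv version. Chen and Peng \cite{chenpeng} bound the error of decomposing the value of a fixed policy into local values. They use agent-wise distances and averaged local kernels similar to ours. Their results concern policy evaluation, and ours concern the learned policy.

\paragraph{$Q$-Learning.} Under a fixed behavior policy, $Q$-learning on a non-Markovian observation converges to the solution of an averaged MDP \cite{kara,lin,seyed}. For a single agent, Seyedsalehi et al.\ \cite{seyed}, building on \cite{ais}, bound the loss of the limit by the model error times the span of its value function, divided by $1-\gamma$. Our IQL theorem combines that argument with the finite-sample estimate of \cite{lin,jin}, and we claim no new technique for it. The argument does not apply to INAC, whose averaged MDP changes in every round.

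\paragraph{Natural Actor-Critic.} Regret-based analyses of natural policy gradient with inexact critics control the average or best iterate \cite{agarwal,lazic}. The last-iterate analyses in \cite{xiao,chenmag} use increasing stepsizes and resemble those of approximate policy iteration. Vieillard et al.\ \cite{vieillard} obtained last-iterate bounds with error averaging and linear horizon dependence for KL-regularized \emph{value} iteration. Their analysis needs a regularized one-step evaluation, and they leave multi-step evaluation open. INAC uses a full, unregularized evaluation. Under state aggregation, Russo \cite{russo} showed that stationary points of policy gradient can beat approximate policy iteration by a horizon factor. We also use the non-negativity of the regret of exponential weights \cite{gofer} and the idea of averaging critic errors across rounds \cite{lazic}. Our oscillating example adapts the stay-or-move chain of \cite{bt}, also used in \cite{russo}.

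\paragraph{Networked MARL.} Scalable algorithms for networked systems \cite{qwl,lin} let each agent observe a neighborhood, whereas IL uses no communication. These works assume conditionally independent transitions, which is the setting of our $\sqrt n$ bound.

\section{Problem Formulation}

Consider a finite MDP with $n$ agents, states $\cS=\prod_i\cS^i$, actions $\cA=\prod_i\cA^i$, kernel $P(\cdot\mid s,a)$, and discount factor $\gamma\in(0,1)$. The reward is $\cR(s,a)=\sum_i\cR^i(s^i,a^i)$, with $\cR^i\in[0,1]$. Let $V_\pi$ and $Q_\pi$ be the discounted value functions of a joint policy $\pi$, and let $V_*$ and $Q_*$ be optimal among \emph{all} joint policies. We bound $\|V_*-V_\pi\|_\infty$. This dominates both criteria used in \cite{jin}, namely $\|Q_*-Q_\pi\|_\infty$ and the gap under an initial distribution.

Write $H=1/(1-\gamma)$, $m=\max_i|\cS^i||\cA^i|$ and $\spn(v)=\max v-\min v$. We use $(x,u)$ for a local state-action pair. For a local policy $\pi$ and a local kernel $p$ of agent $i$, put
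\[
(\pi q)(x)=\sum_u\pi(u\mid x)q(x,u),\qquad (pv)(x,u)=\sum_{x'}p(x'\mid x,u)v(x').
\]
The local value functions solve $q_{p,\pi}=\cR^i+\gamma p\,v_{p,\pi}$ and $v_{p,\pi}=\pi q_{p,\pi}$. We also regard local functions as functions of the joint variables.

\subsection{The Local Dependence Level}

The dependence level of \cite{jin} is
\begin{equation}\label{eq:E}
\cE=\min_{\hat P^1,\dots,\hat P^n}\ \max_{s,a}\Big\|P(\cdot\mid s,a)-\bigotimes_i\hat P^i(\cdot\mid s^i,a^i)\Big\|_{\TV},
\end{equation}
where the minimum is over local kernels. Let $P^i(\cdot\mid s,a)$ be the marginal of $P(\cdot\mid s,a)$ on $\cS^i$.

\begin{definition}
The \emph{local dependence level} of agent $i$ is
\[
\Delta_i=\max\big\{\|P^i(\cdot\mid s,a)-P^i(\cdot\mid\bar s,\bar a)\|_{\TV}:(s^i,a^i)=(\bar s^i,\bar a^i)\big\}.
\]
A \emph{local model} of agent $i$ is a local kernel $p$ such that each row $p(\cdot\mid x,u)$ is a convex combination of the distributions $P^i(\cdot\mid s,a)$ with $(s^i,a^i)=(x,u)$. Let $L_i$ be the supremum of $\spn(v_{p,\pi})$ over local models and local policies. Put $L=\max_iL_i$ and $w_i=\gamma\Delta_iL_i$.
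\end{definition}

Marginalization does not increase total variation, and local values lie in $[0,H]$. Hence
\begin{equation}\label{eq:compare}
\Delta_i\le2\cE,\qquad L\le H,\qquad w_i\le2\gamma\cE L.
\end{equation}
Unlike $\cE$, the quantity $\Delta_i$ ignores correlations among the agents' transition noises.

\subsection{An Illustrative Example}

\begin{example}\label{ex:guess}
Fix $n,J\ge2$, $\lambda\in(0,1)$ and $\rho\in(0,1]$. Agent $i$ has state $(x^i,z^i)\in\{0,1\}\times[J]$, action $a^i\in[J]$, and reward $x^i$. The labels $z^i$ are redrawn independently and uniformly at every step. Each agent tries to guess its neighbor's current label: let $Y^i=\mathbf 1\{a^i=z^{i+1}\}$, with indices modulo $n$.

With probability $\lambda$, a common \emph{shock} occurs and every $x^i$ is replaced by $Y^i$. Otherwise, each $x^i$ is independently replaced by a fair coin with probability $\rho$ and kept with probability $1-\rho$.
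\end{example}

Without the shock the agents are decoupled, so $\cE\le\lambda=\Delta_i$. Put $\omega=(1-\lambda)(1-\rho)$. Under any policy, $\E x^i_{k+1}=\omega\E x^i_k+(1-\lambda)\rho/2+\lambda\E Y^i_k$. Therefore
\begin{equation}\label{eq:example}
V_\pi(s)=C(s)+\frac{\gamma\lambda}{1-\gamma\omega}\sum_{i=1}^n\sum_{k\ge0}\gamma^k\,\E_\pi[Y^i_k\mid S_0=s],
\end{equation}
where $C(s)$ does not depend on $\pi$. For small $\lambda$ and $\rho$, a wrong guess costs about $\gamma\lambda H$, and an independent agent makes about $H$ discounted wrong guesses. Our upper bounds show that the loss is never of larger order.

\section{Main Results}

We recall the two algorithms, state the upper and lower bounds, and sketch the main proof. Complete proofs are in the appendices.

\subsection{Independent $Q$-Learning}

The agents follow a fixed product behavior policy $b$. Starting from $Q^i_0=0$, agent $i$ updates the visited entry by
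\[
Q^i_{k+1}(S^i_k,A^i_k)=(1-\alpha_k)Q^i_k(S^i_k,A^i_k)+\alpha_k\big(\cR^i(S^i_k,A^i_k)+\gamma\max_uQ^i_k(S^i_{k+1},u)\big).
\]
After $K$ steps each agent acts greedily with respect to $Q^i_K$. We call the resulting joint policy $\pi^{\rm IQL}_K$.

\subsection{Independent Natural Actor-Critic}

With $\xi=0$, Algorithm~\ref{alg} is the INAC algorithm of \cite{jin}. Taking $\xi>0$ gives the exploring variant suggested there. Our analysis covers both.

\begin{algorithm}[ht]
\caption{Independent Natural Actor-Critic (Agent $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$, exploration rate $\xi\in[0,1]$, and $\theta^i_0=0$. Throughout, $\pi^i_t(u\mid x)\propto\exp\theta^i_t(x,u)$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $b^i_t=(1-\xi)\pi^i_t+\xi\,\mathrm{Unif}(\cA^i)$ and $Q^i_{t,0}=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Play $A^i_k\sim b^i_t(\cdot\mid S^i_k)$, observe $S^i_{k+1}$, and update the visited entry:
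\[
Q^i_{t,k+1}(S^i_k,A^i_k)=(1-\alpha_k)Q^i_{t,k}(S^i_k,A^i_k)+\alpha_k\big(\cR^i(S^i_k,A^i_k)+\gamma(\pi^i_tQ^i_{t,k})(S^i_{k+1})\big).
\]
\ENDFOR
\STATE $\theta^i_{t+1}=\theta^i_t+\eta_tQ^i_{t,K}$.
\ENDFOR
\STATE \textbf{Output:} $\pi^i_T$. The joint policy is $\pi_T=\bigotimes_i\pi^i_T$.
\end{algorithmic}
\end{algorithm}

Let $d_b$ be the stationary state-action distribution under a joint behavior policy $b$, and let $d^i_b$ be its marginal on $\cS^i\times\cA^i$. On average, agent $i$ experiences the local model
\begin{equation}\label{eq:pb}
p^i_b(\cdot\mid x,u)=\E_{(S,A)\sim d_b}\big[P^i(\cdot\mid S,A)\,\big|\,S^i=x,\ A^i=u\big].
\end{equation}
The critic of round $t$ estimates $q^i_t:=q_{p^i_{b_t},\pi^i_t}$, the value of $\pi^i_t$ in a model that depends on every agent's current policy.

\subsection{Finite-Sample Analysis}

\begin{assumption}\label{as}
The joint behavior policies used by the algorithm belong to a set $\mathcal B$ with the following properties. For each $b\in\mathcal B$, the chain $\{(S_k,A_k)\}$ is irreducible and aperiodic. There are $M_1,M_2\ge1$ and $\sigma'>0$ such that, for all $b\in\mathcal B$ and $k\ge0$,
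\[
\max_{s,a}\big\|\PP_b((S_k,A_k)\in\cdot\mid S_0=s,A_0=a)-d_b\big\|_{\TV}\le M_1e^{-k/M_2},\qquad\min_{i,x,u}d^i_b(x,u)\ge\sigma'.
\]
\end{assumption}

\begin{remark}
In \cite{jin} these conditions are imposed on all joint policies. We restrict them to $\mathcal B$ because deterministic policies cannot cover every action. If the chain under the uniform policy is irreducible and aperiodic, Assumption~\ref{as} holds for any set of policies whose action probabilities are bounded away from zero. This covers $\xi>0$ with constants independent of $T$. It also covers $\xi=0$ for each fixed $T$, although $\sigma'$ may then decay with $T$. As in \cite{jin}, sample complexities treat $\sigma',M_1,M_2$ as fixed.
\end{remark}

In Theorems~\ref{thm:iql}--\ref{thm:prod} we take $K\ge3$ and $\delta\in(0,1)$, and keep the learning rates of \cite{jin}:
\begin{equation}\label{eq:alpha}
\alpha_k=\frac{\alpha}{k+k_0},\qquad\alpha\ge\frac{2}{\sigma'(1-\gamma)},\qquad k_0=\max(4\alpha,2M_2\log K).
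\end{equation}

\begin{theorem}\label{thm:iql}
Under Assumption~\ref{as} and \eqref{eq:alpha}, with probability at least $1-\delta$,
\begin{equation}\label{eq:iql}
\|V_*-V_{\pi^{\rm IQL}_K}\|_\infty\le\underbrace{\frac{2n\zeta_K}{1-\gamma}}_{\text{learning error}}+\underbrace{\frac{2}{1-\gamma}\sum_{i=1}^nw_i}_{\text{floor}},
\end{equation}
where $\zeta_K=\tilde\cO(K^{-1/2})$ is given in Lemma~\ref{lem:cited}. The floor is at most $4n\gamma\cE L/(1-\gamma)\le4n\gamma\cE/(1-\gamma)^2$.
\end{theorem}

The learning error is the same as in \cite{jin}. Next is our main theorem.

\begin{theorem}\label{thm:inac}
Run Algorithm~\ref{alg} under Assumption~\ref{as} and \eqref{eq:alpha}, with a constant actor stepsize $\eta_t=\eta\in(0,(1-\gamma)^3]$. Let $\tau=\lceil M_2\log(M_1K)\rceil$ and $\ell=\log(6nmT/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:inac}
\|V_*-V_{\pi_T}\|_\infty\le\underbrace{\frac{124\,n\alpha^2\tau\ell}{(1-\gamma)^2K}}_{\text{critic error}}+\underbrace{\frac{n(6+\log m)}{(1-\gamma)\eta T}}_{\text{actor error}}+\underbrace{\frac{2}{1-\gamma}\sum_{i=1}^n\Big(w_i+\frac{\eta\,w_i^2}{(1-\gamma)^3}\Big)}_{\text{floor}}.
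\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Take $\eta=(1-\gamma)^3$ and $\alpha=2/(\sigma'(1-\gamma))$. For $\epsilon\in(0,nH]$, INAC achieves
\[
\|V_*-V_{\pi_T}\|_\infty\le\epsilon+\frac{6n\gamma\cE L}{1-\gamma}\le\epsilon+\frac{6n\gamma\cE}{(1-\gamma)^2}
\]
with probability at least $1-\delta$, using $KT=\tilde\cO\big(n^2M_2/(\sigma'^2(1-\gamma)^8\epsilon^2)\big)$ samples.
\end{corollary}

For comparison, the INAC bound of \cite{jin} needs $\tilde\cO(n^2M_2/(\sigma'^2(1-\gamma)^{11}\epsilon^2))$ samples to come within $\epsilon$ of the floor $8n\gamma\cE/(1-\gamma)^4$. Our actor error decays as $1/T$ rather than geometrically. In exchange, our critic error decays as $1/K$ rather than $1/\sqrt K$, because the critic's noise averages out across rounds.

\begin{remark}\label{rem:mix}
Suppose that the mixing bound in Assumption~\ref{as} holds for every product policy, as is assumed in \cite{jin}. Let $t_{\rm mix}=1+M_2(1+\log(2M_1))$. Then both floors may be replaced by $12n\gamma\cE\,t_{\rm mix}/(1-\gamma)$, which is linear in the horizon.
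\end{remark}

The factor $n$ in Example~\ref{ex:guess} comes from a shock that hits all agents at once. Without common noise the floor is smaller.

\begin{theorem}\label{thm:prod}
There is a universal constant $c_0>0$ with the following property. Suppose that $P(\cdot\mid s,a)=\bigotimes_iP^i(\cdot\mid s,a)$ for all $(s,a)$ and that $\cE<c_0$. Then the floors in \eqref{eq:iql} and \eqref{eq:inac} may both be replaced by
\[
\frac{5\gamma\sqrt n\,\cE L}{c_0\sqrt{\sigma'}\,(1-\gamma)}.
\]
\end{theorem}

Here each $P^i$ may still depend on the whole joint state and action. The constant $\sigma'$ concerns local marginals, so it need not decrease with $n$.

\subsection{Lower Bounds}

Call a policy \emph{decentralized} if each $A^i_k$ is a function of $S^i_k$, the joint history before time $k$, and shared randomness. This class contains every policy that IL can output.

\begin{theorem}\label{thm:lower}
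Fix $n\ge2$, $\gamma\in(0,1)$ and $c\in(0,1)$.
\begin{enumerate}
\item[(1)] Let $\lambda\in(0,1)$ and $1/(1-\gamma\lambda)\le\Lambda<H$. There is an MDP with $\cE\le\lambda=\Delta_i$ and $L_i\le\Lambda$ for all $i$, on which every decentralized policy satisfies
\[
\|V_*-V_\pi\|_\infty\ge\frac{c\,n}{1-\gamma}\cdot\frac{\gamma\lambda\Lambda}{1+\gamma\lambda\Lambda}.
\]
\item[(2)] Let $\Delta\in(0,1/2)$ and $\xi>0$. There is a family of MDPs on common spaces, all with $\Delta_i=\Delta$ and all satisfying Assumption~\ref{as} for the $\xi$-exploring policies with the same constants, such that the following holds. For every $N$ and every algorithm, centralized or not, that outputs a policy $\pi$ after $N$ transitions from a designated initial state, some member of the family gives
\[
\E\|V_*-V_\pi\|_\infty\ge c\cdot\frac{2n\gamma\Delta}{(1-\gamma+2\gamma\Delta)^2}.
\]
\item[(3)] Let $\lambda\in(0,1/2]$. There is an MDP with conditionally independent transitions, $\cE\le\lambda$, $L\le2$, and $\sigma'\ge1/16$ under uniform behavior, on which every decentralized policy satisfies $\|V_*-V_\pi\|_\infty\ge\gamma\sqrt n\,\lambda/(4(1-\gamma))$.
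\end{enumerate}
All transition probabilities in these MDPs are positive.
\end{theorem}

Part (1) matches our floors jointly in $n,\gamma,\cE$ and $L$. Letting $\Lambda\uparrow H$, the optimal worst-case floor over MDPs with dependence level at most $\cE$ is
\[
\Theta\Big(\min\Big\{\frac{n\gamma\cE}{(1-\gamma)^2},\ \frac{n}{1-\gamma}\Big\}\Big).
\]
When $\Delta_i=\Delta=o(1-\gamma)$, the floors in \eqref{eq:iql} and \eqref{eq:inac} are at most $(2+o(1))n\gamma\Delta/(1-\gamma)^2$. By part (2), no finite-sample guarantee that depends only on $n,m,\gamma,\Delta$ and the constants of Assumption~\ref{as} can improve the constant $2$. Part (3) shows that the factor $\sqrt n\,\cE$ in Theorem~\ref{thm:prod} is optimal.

It remains to explain why we change the actor stepsize. The schedule of \cite{jin} has $\eta_0>0$ and $\eta_t\ge2n\log|\cA|\sum_{j<t}\eta_j/((1-\gamma)\gamma^{2t-1})$, so it satisfies
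\begin{equation}\label{eq:fast}
\eta_t\Big/\Big(1+\sum_{j<t}\eta_j\Big)\longrightarrow\infty.
\end{equation}

\begin{theorem}\label{thm:fast}
Fix $\xi\in[0,1/2]$ and positive stepsizes satisfying \eqref{eq:fast}. Run Algorithm~\ref{alg} with the exact critic $Q^i_{t,K}=q^i_t$.
\begin{enumerate}
\item[(1)] If the chain under the uniform policy is irreducible and aperiodic, then
\[
\limsup_{t\to\infty}\|V_*-V_{\pi_t}\|_\infty\le\frac{4n\gamma\cE}{(1-\gamma)^3}.
\]
\item[(2)] For $n\ge3$, $\gamma\ge1/2$ and $0<\lambda\le(1-\gamma)^2$, there is an MDP with positive transition probabilities and $\cE\le\lambda$ on which
\[
\liminf_{t\to\infty}\|V_*-V_{\pi_t}\|_\infty\ge\frac{(n-2)\lambda}{192(1-\gamma)^3}.
\]
\end{enumerate}
\end{theorem}

At $\lambda=(1-\gamma)^2$, increasing stepsizes therefore lose a constant fraction of the whole range $n/(1-\gamma)$. On the same MDP, a constant stepsize has a floor of at most $6n$.

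\subsection{Proof Sketch}

We outline the proof of Theorem~\ref{thm:inac}. Let $\bar Q$ and $\bar V$ be the averages over $t<T$ of $\sum_iQ^i_{t,K}$ and $\sum_i\pi^i_tQ^i_{t,K}$.

\paragraph{Step 1: Averaging the Bellman Residuals.} Each exact critic solves the Bellman equation of some local model, so its residual under the true kernel is at most $w_i$. Written as $Q-\cR-\gamma PV$, the residual is affine in the pair $(Q,V)$ and does not involve the policy. The bound therefore passes to $(\bar Q,\bar V)$, however the policies and models move. Sampling adds a bias $\tilde\cO(1/K)$ and a fluctuation $\tilde\cO(1/\sqrt{KT})$.

\paragraph{Step 2: Certifying the Last Policy.} Convexity of the log-partition function gives $\pi_T\bar Q\ge\bar V$ with no error term. By Step 1, $V_{\pi_T}$ is at least $\bar V-H\sum_iw_i$, up to sampling error.

\paragraph{Step 3: Comparing with the Global Optimum.} The difference $\max_a\bar Q-\bar V$ is an average regret. We bound it by $\cO(1/T)$ plus a term \emph{quadratic} in the critic errors. Step 1 then bounds $V_*$ by $\bar V+H\sum_iw_i$ plus $H$ times this regret, again up to sampling error.

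\section{Conclusion}

The worst-case cost of independent learning is of order $n\gamma\cE/(1-\gamma)^2$, capped by the range of the values. IQL attains it, and so does the last iterate of INAC with a constant actor stepsize. We do not claim that the horizon dependence of the sample complexity, or of the floor in Theorem~\ref{thm:prod}, is optimal. It is also open whether on-policy INAC admits a polynomial guarantee without action coverage.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proofs of Theorems \ref{thm:iql}, \ref{thm:inac} and \ref{thm:prod}}

Unmarked norms are sup norms or the operator norms they induce. Inequalities between vectors are entrywise. We often use $|\E_\nu f-\E_{\nu'}f|\le\|\nu-\nu'\|_{\TV}\spn(f)$.

\subsection{From Local Models to the Joint MDP}

Fix arbitrary local reference kernels $\hat p^1,\dots,\hat p^n$, and define
\begin{align*}
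W_1&=\gamma\sup_{b\in\mathcal B}\max_{s,a}\sum_iL_i\big\|p^i_b(\cdot\mid s^i,a^i)-P^i(\cdot\mid s,a)\big\|_{\TV},\\
W_2&=\sup_{b\in\mathcal B}\sum_i(\gamma L_i\phi^i_b)^2,\qquad\text{where }\ \phi^i_b=\max_{x,u}\big\|p^i_b(\cdot\mid x,u)-\hat p^i(\cdot\mid x,u)\big\|_{\TV}.
\end{align*}
Taking a convex hull does not increase the diameter of a set. So if every $\hat p^i$ is a local model, then
\begin{equation}\label{eq:W}
W_1\le\sum_iw_i,\qquad W_2\le\sum_iw_i^2.
\end{equation}
For $b\in\mathcal B$ and local policies $\pi^i$, put $q^i=q_{p^i_b,\pi^i}$ and $v^i=\pi^iq^i$. Since $q^i=\cR^i+\gamma p^i_bv^i$, and $v^i$ depends only on $s^i$,
\begin{equation}\label{eq:res}
\Big\|\sum_iq^i-\cR-\gamma P\sum_iv^i\Big\|=\gamma\Big\|\sum_i(p^i_b-P^i)v^i\Big\|\le W_1.
\end{equation}
Also, $\hat q=q_{\hat p^i,\pi^i}$ satisfies $q^i-\hat q=\gamma(p^i_b-\hat p^i)v^i+\gamma\hat p^i\pi^i(q^i-\hat q)$. Hence
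\begin{equation}\label{eq:sim}
\|q^i-q_{\hat p^i,\pi^i}\|\le H\gamma L_i\phi^i_b.
\end{equation}

The next lemma is the standard Bellman residual bound, in the form we need.

\begin{lemma}\label{lem:cert}
Suppose that $q\in\mathbb R^{\cS\times\cA}$, $v\in\mathbb R^{\cS}$ and a joint policy $\pi$ satisfy
\[
\|q-\cR-\gamma Pv\|\le c,\qquad\pi q\ge v-c_1,\qquad\max_aq(\cdot,a)\le v+c_2.
\]
Then $\|V_*-V_\pi\|\le H(2c+c_1+c_2)$.
\end{lemma}
\begin{proof}
Let $\mathcal T_\pi$ and $\mathcal T_*$ be the Bellman operators of the joint MDP on state values. The hypotheses give $\mathcal T_\pi v\ge v-(c+c_1)$ and $\mathcal T_*v\le v+(c+c_2)$. Iterating these monotone operators gives $V_\pi\ge v-H(c+c_1)$ and $V_*\le v+H(c+c_2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iql}}

We use the following known estimate. It is \cite[Theorem 3.1]{lin}, as specialized to IQL in \cite[Appendix A.1]{jin}. It needs mixing and local coverage only for the behavior policy.

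\begin{lemma}[\cite{lin,jin}]\label{lem:cited}
Let $\tilde q^i$ solve $\tilde q^i=\cR^i+\gamma p^i_b\max_u\tilde q^i(\cdot,u)$. Under Assumption~\ref{as} and \eqref{eq:alpha}, for each $i$, with probability at least $1-\delta/n$,
\[
\|Q^i_K-\tilde q^i\|\le\zeta_K:=\frac{C_a'}{\sqrt{K+k_0}}+\frac{C_b}{K+k_0},
\]
where
\begin{align*}
C_a'&=40\alpha H^2\sqrt{M_2\log K\,\big(\log(4mnM_2K/\delta)+\log\log K\big)},\\
C_b&=8H^2\max\big\{144M_2\alpha\log K/\sigma'+4M_1(1+2M_2+4\alpha),\ 2M_2\log K+k_0\big\}.
\end{align*}
\end{lemma}

In those papers $\tilde q^i$ is defined by a projected Bellman equation. The projection is the conditional expectation under $d_b$ given $(S^i,A^i)$, so by \eqref{eq:pb} the two definitions agree.

Take $q=\sum_i\tilde q^i$ and $v=\sum_i\max_u\tilde q^i(\cdot,u)$. Each $\tilde q^i$ is the $Q$-function of an optimal policy of the model $p^i_b$, so \eqref{eq:res} applies. With probability at least $1-\delta$, Lemma~\ref{lem:cited} holds for every agent, and then $\pi^{\rm IQL}_Kq\ge v-2n\zeta_K$. Lemma~\ref{lem:cert} with $c_2=0$ gives
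\begin{equation}\label{eq:master1}
\|V_*-V_{\pi^{\rm IQL}_K}\|\le2nH\zeta_K+2HW_1.
\end{equation}
The theorem follows from \eqref{eq:W} and \eqref{eq:compare}.\qed

\subsection{Proof of Theorem \ref{thm:inac}}

\subsubsection{Analysis of the Critic}

Let $e^i_t=Q^i_{t,K}-q^i_t$, and let $\mathcal G_t$ be the joint history at the start of round $t$. We split $e^i_t$ into a bias of order $1/K$ and a centered noise. Conditioning on the history one mixing time earlier is a standard device \cite{sy,qw}.

\begin{lemma}\label{lem:critic}
There is a decomposition $e^i_t=B^i_t+Z^i_t$ into $\mathcal G_{t+1}$-measurable vectors such that $\|B^i_t\|\le13H\alpha^2\tau/K$ almost surely, and
\[
\E\big[\exp(\vartheta\langle\nu,Z^i_t\rangle)\mid\mathcal G_t\big]\le\exp(\vartheta^2H^2\alpha^2\tau/K)
\]
for all $\vartheta\in\mathbb R$ and all $\mathcal G_t$-measurable probability vectors $\nu$ on $\cS^i\times\cA^i$.
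\end{lemma}
\begin{proof}
Condition on $\mathcal G_t$. Write $\pi=\pi^i_t$, $p=p^i_{b_t}$, $q=q^i_t$, $Q_k=Q^i_{t,k}$ and $D=\operatorname{diag}(d^i_{b_t})$. Let $\mathcal F_k$ be the joint history up to and including $(S_k,A_k)$.

The update is $Q_{k+1}=Q_k+\alpha_kG_k(Q_k)$. Here $G_k(Q)$ vanishes outside the entry $(S^i_k,A^i_k)$, where it equals
\[
\cR^i(S^i_k,A^i_k)+\gamma(\pi Q)(S^i_{k+1})-Q(S^i_k,A^i_k).
\]
Since $\alpha_k\le1$, all iterates have entries in $[0,H]$. On such vectors, $G_k$ is bounded by $H$ and is $2$-Lipschitz. By \eqref{eq:pb}, its stationary mean is
\[
\bar G(Q)=D(\cR^i+\gamma p\pi Q-Q)=-D(I-\gamma p\pi)(Q-q).
\]
Thus $\Xi_k=G_k-\bar G$ is bounded by $2H$ and is $4$-Lipschitz. Put $U_k=I-\alpha_kD(I-\gamma p\pi)$ and $\Phi_k=U_{K-1}\cdots U_{k+1}$, with $\Phi_{K-1}=I$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
Q_K-q=-\Phi_{-1}q+\sum_{k=0}^{K-1}\alpha_k\Phi_k\Xi_k(Q_k).
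\end{equation}
The matrix $U_k$ is non-negative, with row sums at most $1-2/(k+k_0)\le(1-1/(k+k_0))^2$. Hence $\|\Phi_k\|\le(k+k_0)^2/(K-1+k_0)^2$, which implies
\begin{equation}\label{eq:Phi}
\|\Phi_{-1}\|\le k_0/K,\qquad\alpha_k\|\Phi_k\|\le\alpha/K,\qquad\alpha_k^2\|\Phi_k\|\le\alpha^2/K^2.
\end{equation}

For $k\ge2\tau$, define $X_k=G_k(Q_{k-\tau})-\E[G_k(Q_{k-\tau})\mid\mathcal F_{k-\tau}]$. Then
\[
\Xi_k(Q_k)=X_k+\big[\Xi_k(Q_k)-\Xi_k(Q_{k-\tau})\big]+\E[\Xi_k(Q_{k-\tau})\mid\mathcal F_{k-\tau}].
\]
The bracket has norm at most $4H\tau\alpha_{k-\tau}\le8H\tau\alpha_k$. The last term has norm at most $2HM_1e^{-\tau/M_2}\le2H/K$.

Let $Z^i_t=\sum_{2\tau\le k<K}\alpha_k\Phi_kX_k$, and let $B^i_t$ be the rest of \eqref{eq:unroll}. It consists of the initial error, the terms with $k<2\tau$, and the two remainders just bounded. By \eqref{eq:Phi},
\[
\|B^i_t\|\le\frac HK\big(k_0+4\tau\alpha+8\tau\alpha^2+2\alpha\big)\le\frac{13H\alpha^2\tau}{K},
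\]
where we used $\alpha\ge2$, $\tau\ge1$ and $k_0\le\max(4\alpha,2\tau)\le2\tau\alpha^2$.

Finally, $\langle\nu,\alpha_k\Phi_kX_k\rangle$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_{k-\tau}$, it has mean zero and lies in an interval of length $2H\alpha/K$. So these variables form a martingale difference sequence along each residue class of $k$ modulo $\tau+1$. Apply H\"older's inequality across the $\tau+1$ classes and Hoeffding's lemma within each class. This bounds the moment generating function by
\[
\exp\big(\tfrac12\vartheta^2(\tau+1)K(H\alpha/K)^2\big)\le\exp(\vartheta^2H^2\alpha^2\tau/K).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:event}
Let $\kappa=\alpha^2\tau\ell/K$. With probability at least $1-\delta$, for every $i$,
\[
\max_{t<T}\|e^i_t\|^2\le34H^2\kappa,\qquad\max\Big\{\Big\|\frac1T\sum_{t<T}e^i_t\Big\|,\ \Big\|\frac1T\sum_{t<T}\pi^i_te^i_t\Big\|\Big\}\le14H\kappa+\frac HT.
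\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:critic} and the Chernoff bound, a given coordinate of $Z^i_t$ exceeds $2H\sqrt\kappa$ in absolute value with probability at most $2e^{-\ell}$. Since $\pi^i_t$ is $\mathcal G_t$-measurable, the moment generating function bounds multiply across rounds. So the same tail bound holds for each coordinate of $\frac1T\sum_tZ^i_t$ and of $\frac1T\sum_t\pi^i_tZ^i_t$, with threshold $2H\sqrt{\kappa/T}\le H\kappa+H/T$. There are at most $nm(T+2)\le3nmT$ such events, so with probability at least $1-\delta$ none occurs.

The second claim now follows from $\|B^i_t\|\le13H\kappa$. For the first, $\|e^i_t\|\le H$ implies $\|e^i_t\|\le\min\{H,\|B^i_t\|\}+\|Z^i_t\|$. Hence $\|e^i_t\|^2\le2H\|B^i_t\|+2\|Z^i_t\|^2\le34H^2\kappa$.
\end{proof}

\subsubsection{Analysis of the Actor}

This part is deterministic. Define
\[
\bar Q^i=\frac1T\sum_{t<T}Q^i_{t,K},\qquad\bar V^i=\frac1T\sum_{t<T}\pi^i_tQ^i_{t,K},\qquad\varepsilon^i_t=\|Q^i_{t,K}-q_{\hat p^i,\pi^i_t}\|.
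\]

\begin{lemma}\label{lem:actor}
For every agent $i$,
\[
\bar V^i\ \le\ \pi^i_T\bar Q^i\ \le\ \max_u\bar Q^i(\cdot,u)\ \le\ \bar V^i+\frac{\log m}{\eta T}+\frac{2H}{T}+\frac{H\eta}{T}\sum_{t<T}(\varepsilon^i_t)^2.
\]
\end{lemma}
\begin{proof}
Drop the index $i$, write $Q_t=Q^i_{t,K}$, and put $g_t=(\pi_{t+1}-\pi_t)Q_t$. Fix a local state $x$, and for now view $\theta_t,\pi_t,Q_t$ as vectors indexed by the actions at $x$.

The function $\psi(\theta)=\log(|\cA^i|^{-1}\sum_ue^{\theta_u})$ is convex, with $\psi(0)=0$ and $\nabla\psi(\theta_t)=\pi_t$. Therefore
\[
\eta\langle\pi_t,Q_t\rangle\le\psi(\theta_{t+1})-\psi(\theta_t)\le\eta\langle\pi_{t+1},Q_t\rangle.
\]
Summing over $t$ gives
\[
\eta T\bar V(x)\le\psi(\theta_T)\le\eta T\bar V(x)+\eta\sum_{t<T}g_t(x).
\]
Convexity also gives $\psi(\theta_T)\le\langle\pi_T,\theta_T\rangle$. Since $\theta_T=\eta T\bar Q(x,\cdot)$, the first inequality of the lemma follows. The second is trivial. Since $\psi(\theta_T)\ge\max_u\theta_T(u)-\log m$, the third follows once we prove
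\begin{equation}\label{eq:gsum}
\sum_{t<T}g_t\le2H+H\eta\sum_{t<T}\varepsilon_t^2.
\end{equation}

We use the monotonicity argument of \cite{agarwal} in the reference model, and absorb the cross term so that the error is quadratic. At each state, Pinsker's inequality gives
\[
\eta g_t=\mathrm{KL}(\pi_{t+1}\|\pi_t)+\mathrm{KL}(\pi_t\|\pi_{t+1})\ge\|\pi_{t+1}-\pi_t\|_1^2.
\]
Let $\hat q_t=q_{\hat p,\pi_t}$ and $\hat v_t=\pi_t\hat q_t$. It follows that
\[
(\pi_{t+1}-\pi_t)\hat q_t\ge g_t-\varepsilon_t\sqrt{\eta g_t}\ge\tfrac12(g_t-\eta\varepsilon_t^2).
\]
The Bellman equations of the reference model give
\[
\hat v_{t+1}-\hat v_t=\sum_{j\ge0}(\gamma\pi_{t+1}\hat p)^j(\pi_{t+1}-\pi_t)\hat q_t\ge\tfrac12(g_t-H\eta\varepsilon_t^2),
\]
where we used $g_t\ge0$ to discard its contributions for $j\ge1$. Summing over $t$ and using $0\le\hat v_t\le H$ proves \eqref{eq:gsum}.
\end{proof}

\subsubsection{Combining the Actor and the Critic}

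Work on the event of Lemma~\ref{lem:event}. We apply Lemma~\ref{lem:cert} to $q=\sum_i\bar Q^i$, $v=\sum_i\bar V^i$ and $\pi=\pi_T$. Average \eqref{eq:res} over the rounds and add the averaged errors $e^i_t$ and $\pi^i_te^i_t$. This shows that we may take
\[
c=W_1+2n(14H\kappa+H/T).
\]
Both $\pi_Tq$ and $\max_aq$ are sums of their local counterparts, so Lemma~\ref{lem:actor} allows $c_1=0$. By \eqref{eq:sim},
\[
\sum_i(\varepsilon^i_t)^2\le2H^2W_2+2\sum_i\|e^i_t\|^2\le2H^2W_2+68nH^2\kappa.
\]
Lemma~\ref{lem:actor} therefore also allows
\[
c_2=2\eta H^3W_2+n\Big(\frac{\log m}{\eta T}+\frac{2H}{T}+68\eta H^3\kappa\Big).
\]
Since $\eta H^3\le1\le H\le1/\eta$, we obtain
\begin{equation}\label{eq:master2}
\|V_*-V_{\pi_T}\|\le H(2c+c_2)\le124nH^2\kappa+\frac{nH(6+\log m)}{\eta T}+2H(W_1+\eta H^3W_2).
\end{equation}
Choosing each $\hat p^i$ to be a local model and using \eqref{eq:W} proves Theorem~\ref{thm:inac}.\qed

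\subsection{Proofs of Corollary \ref{cor} and Remark \ref{rem:mix}}

Let $w=2\gamma\cE L$, so that $w_i\le w$. If $w\le1/2$, the floor in \eqref{eq:inac} is at most $3nHw$. If $w>1/2$, then $3nHw$ exceeds the trivial bound $nH$. The other two terms are each at most $\epsilon/2$ for some $K=\tilde\cO(nM_2H^4/(\sigma'^2\epsilon))$ and $T=\tilde\cO(nH^4/\epsilon)$. This proves the corollary.

For the remark, we may assume $8\gamma\cE t_{\rm mix}\le1$, since otherwise the claimed floor exceeds $nH$. Let $v=v_{p,\pi^i}$ for a local model $p$. Let $\pi$ be any product policy with $i$-th factor $\pi^i$, and let $P_\pi$ be its state transition matrix. Then $v=\pi^i\cR^i+f+\gamma P_\pi v$ with $\|f\|\le\gamma\Delta_i\spn(v)$. Hence $v=\sum_k\gamma^kP_\pi^k(\pi^i\cR^i+f)$.

Any two rows of $P^k_\pi$ are within $\min\{1,2M_1e^{-k/M_2}\}$ in total variation, and these numbers sum to at most $t_{\rm mix}$. Therefore
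\[
\spn(v)\le t_{\rm mix}\big(1+2\gamma\Delta_i\spn(v)\big)\le t_{\rm mix}+\spn(v)/2.
\]
Thus $L\le2t_{\rm mix}$, and $3nHw\le12n\gamma\cE t_{\rm mix}H$.\qed

\subsection{Proof of Theorem \ref{thm:prod}}

Kontorovich \cite{kont} proved that there is a universal $c_0>0$ such that, for all probability distributions $\nu_i,\nu_i'$ on finite sets,
\[
\Big\|\bigotimes_i\nu_i-\bigotimes_i\nu'_i\Big\|_{\TV}\ge c_0\min\Big\{1,\Big(\sum_i\|\nu_i-\nu_i'\|_{\TV}^2\Big)^{1/2}\Big\}.
\]
Let the reference kernels $\hat p^i$ attain the minimum in \eqref{eq:E}, and put $\delta_i(s,a)=\|P^i(\cdot\mid s,a)-\hat p^i(\cdot\mid s^i,a^i)\|_{\TV}$. Since $\cE<c_0$, we have $\sum_i\delta_i(s,a)^2\le\cE^2/c_0^2$ for all $(s,a)$. By \eqref{eq:pb} and Jensen's inequality,
\[
\sum_i(\phi^i_b)^2\le\sum_i\max_{x,u}\E_{d_b}[\delta_i^2\mid S^i=x,A^i=u]\le\frac1{\sigma'}\,\E_{d_b}\sum_i\delta_i^2\le\frac{\cE^2}{c_0^2\sigma'}.
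\]
Put $y=\gamma L\cE/(c_0\sqrt{\sigma'})$. Then $W_2\le y^2$. The triangle and Cauchy--Schwarz inequalities give
\[
W_1\le\gamma L\sup_{b,s,a}\sum_i\big(\phi^i_b+\delta_i(s,a)\big)\le2\sqrt n\,y.
\]
If $y\le\sqrt n/2$, the floors in \eqref{eq:master1} and \eqref{eq:master2} are at most $H(4\sqrt n\,y+2y^2)\le5H\sqrt n\,y$. Otherwise $5H\sqrt n\,y$ exceeds the trivial bound $nH$.\qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:fast}}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Part (1).} In Example~\ref{ex:guess}, take $1-1/J\ge c$, and choose $\rho\in(0,1]$ so that $1/\Lambda=1-\gamma+\gamma(1-\lambda)\rho$. Every row of every local model dominates $(1-\lambda)\rho$ times the uniform distribution. So every local value function satisfies $\spn(v)\le1+\gamma(1-(1-\lambda)\rho)\spn(v)$, which gives $L_i\le\Lambda$.

Draw the initial state uniformly. A centralized policy achieves $Y^i_k=1$ for all $i$ and $k$. Under a decentralized policy, $z^{i+1}_k$ is uniform and independent of $A^i_k$, so $\E Y^i_k=1/J$. By \eqref{eq:example}, the average gap is $(1-1/J)nH\gamma\lambda/(1-\gamma\omega)$. The claim follows because $1-\gamma\omega=1/\Lambda+\gamma\lambda$.

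\paragraph{Part (2).} Modify Example~\ref{ex:guess} as follows. Set $\lambda=2\Delta$ and let the labels be bits. The family is indexed by a hidden action $a_\circ\in[J]$ and by $\varsigma\in(0,1)$. Independently of everything else, the label vector $z$ is kept with probability $1-\rho$. With probability $\rho$ it is redrawn from
\[
\nu=(1-\varsigma)\,\mathrm{Unif}\{\mathbf 0,\mathbf 1\}+\varsigma\,\mathrm{Unif}\{0,1\}^n.
\]
If $z$ is a constant vector, the $Y^i$ are independent fair coins. Otherwise $Y^i=\mathbf 1\{a^i=a_\circ\}$. The bits $x^i$ evolve as before, so \eqref{eq:example} still holds.

The law of the next $z^i$ depends only on $z^i$, so $\Delta_i=\lambda/2=\Delta$. Every row of $P$ dominates $(1-\lambda)\rho^{n+1}$ times $\mathrm{Unif}\{0,1\}^n\otimes\nu$. This distribution has full support and uniform local marginals. By Doeblin's condition, Assumption~\ref{as} holds with $\sigma'=(1-\lambda)\rho^{n+1}\xi/(4J)$ and with $M_1,M_2$ independent of $(a_\circ,\varsigma)$.

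Draw $a_\circ$ uniformly and start training from the all-zero state. Let $E$ be the event that no redraw during training uses the second component of $\nu$, so $\PP(E)\ge1-N\varsigma$. Now run the output policy from a fixed state $s$ whose label vector is not constant. Let $F_k$ be the event that its first $k$ transitions contain no shock and no redraw of $z$. Then $F_k$ has probability $\omega^k$ and is independent of $E$.

Given $E\cap F_k$, everything observed up to the choice of $A^i_k$ is independent of $a_\circ$, and $a_\circ$ is still uniform. Comparing with the policy that always plays $a_\circ$, \eqref{eq:example} gives
\begin{align*}
\E[V_*(s)-V_\pi(s)]&\ge\frac{\gamma\lambda}{1-\gamma\omega}\sum_{i,k}\gamma^k\,\PP(z_k\text{ is not constant},\ A^i_k\ne a_\circ)\\
&\ge(1-N\varsigma)\Big(1-\frac1J\Big)\frac{n\gamma\lambda}{(1-\gamma\omega)^2}.
\end{align*}
As $\rho\to0$, we have $1-\gamma\omega\to1-\gamma+2\gamma\Delta$. Fix $\rho$ small and $J$ large, depending only on $c,\gamma,\Delta$. Given $N$, take $\varsigma$ small. Then some $a_\circ$ gives the claimed bound.

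\paragraph{Part (3).} Use the labels and guesses of Example~\ref{ex:guess} with $J=2$. Draw the next bits $x^i$ independently, with means $1/2+\lambda'Y^i$, where $\lambda'=\lambda/(2\sqrt n)\le1/4$. Each bit has KL divergence at most $4\lambda'^2$ from a fair coin. Pinsker's inequality gives $\cE\le\sqrt{2n}\,\lambda'\le\lambda$.

Any two rows of a local model are within $\lambda'$ in total variation, so $L\le1/(1-\gamma\lambda')\le2$. Every local state has stationary probability at least $1/8$, so $\sigma'\ge1/16$ under uniform behavior. As in part (1), a decentralized agent guesses wrongly with probability $1/2$ at each step. Each wrong guess costs $\gamma\lambda'$. The average gap is $nH\gamma\lambda'/2=H\gamma\sqrt n\,\lambda/4$.\qed

\subsection{Proof of Theorem \ref{thm:fast}}

The entries of $\theta^i_t$ lie in $[0,H\sum_{j<t}\eta_j]$. A softmax policy satisfies $\pi^i_{t+1}\theta^i_{t+1}\ge\max_u\theta^i_{t+1}(\cdot,u)-\log m$. By \eqref{eq:fast}, the update is therefore asymptotically greedy:
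\begin{equation}\label{eq:greedy}
\pi^i_{t+1}q^i_t\ge\max_uq^i_t(\cdot,u)-o(1)\qquad\text{as }t\to\infty.
\end{equation}

\paragraph{Part (1).} Let $q_t=\sum_iq^i_t$, $v_t=\pi_tq_t$ and $W=\sum_iw_i$. As in \eqref{eq:res}, $\|q_t-\cR-\gamma Pv_t\|\le W$, and hence $\|v_t-V_{\pi_t}\|\le HW$. By \eqref{eq:greedy},
\[
\mathcal T_{\pi_{t+1}}v_t\ge\max_aq_t-W-o(1)\ge v_t-W-o(1).
\]
Thus $V_{\pi_{t+1}}\ge v_t-HW-o(1)$. Applying $\mathcal T_{\pi_{t+1}}$ once more and using $1+\gamma H=H$ gives $V_{\pi_{t+1}}\ge\max_aq_t-HW-o(1)$. Also $\max_aq_t\ge\mathcal T_*v_t-W\ge\mathcal T_*V_{\pi_t}-HW$. Therefore
\[
\|V_*-V_{\pi_{t+1}}\|\le\gamma\|V_*-V_{\pi_t}\|+2HW+o(1).
\]
The limit superior is at most $2H^2W\le4n\gamma\cE H^3$.

\paragraph{Part (2): the MDP.} Agents $1$ and $2$ will oscillate, and their oscillation will mislead the other agents, whom we call \emph{workers}. At each step a common shock occurs with probability $\lambda$. Given whether it occurs, the agents move independently.

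Agents $1$ and $2$ have binary states and actions, and each receives its state as its reward. Without a shock, their next states are fair coins. After a shock, the next state of agent $1$ has mean $\frac12+\frac12a^1(\tilde y-a^2)$, and symmetrically for agent $2$. Here $\tilde y=(1-\xi)y_\circ+\xi/2$, and $y_\circ\in(0,1)$ is chosen below.

For the workers, put
\[
\beta=\gamma^2(1-\lambda),\qquad h=\frac{\gamma^2\lambda}{1-\gamma^2},\qquad g=(1-\xi)h,\qquad f_{-1}=f_0=0,\qquad f_j=\beta f_{j-1}+\frac g2\quad(j\ge1).
\]
Choose $J$ with $\beta^J\le1/2$. A worker has states $\{0,\dots,J+1\}\cup\{\mathsf G,\mathsf B\}$ and actions \emph{stay} and \emph{move}. With probability $1-\gamma$ it is reset to a uniform state. Otherwise:
\begin{itemize}
\item from $\mathsf G$ or $\mathsf B$, it remains where it is;
\item from $j$ without a shock, \emph{stay} leads to $j$ and \emph{move} leads to $\max(j-1,0)$;
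\item from $j$ after a shock, it goes to $\mathsf G$ if $j\ge1$, its action is \emph{stay}, and $a^1\equiv j\pmod 2$; in all other cases it goes to $\mathsf B$.
\end{itemize}
The reward is $0$ at $\mathsf B$, is $1-f_j-h\xi/2$ for \emph{stay} at $j\ge1$, and is $1$ otherwise. The hypotheses give
\begin{equation}\label{eq:const}
\lambda H/6\le h\le\lambda H/2,\qquad h/2\le g\le h,\qquad1-\gamma\le1-\beta\le2(1-\gamma).
\end{equation}
In particular $f_j+h\xi/2\le hH\le1$, so the rewards lie in $[0,1]$. The kernel without the shock is decoupled and positive. Hence $\cE\le\lambda$ and $P$ is positive.

\paragraph{Agents 1 and 2 oscillate.} Suppose that in round $t$ both agents have $\theta_t(x,1)-\theta_t(x,0)=z_t$ in both states. This holds at $t=0$ with $z_0=0$. Let $y_t=1/(1+e^{-z_t})$. Each agent's action is then independent of the joint state and of the other actions. So in the local model \eqref{eq:pb}, the next state after action $u$ has mean $\frac12+\frac\lambda2u(1-\xi)(y_\circ-y_t)$, whatever the current state. It follows that $v(1)-v(0)=1$. The supposition therefore holds in round $t+1$, with
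\[
z_{t+1}=z_t-C\eta_t(y_t-y_\circ),\qquad C=\gamma\lambda(1-\xi)/2.
\]
In particular $|z_t|\le\sum_{j<t}\eta_j$.

Let $z_\circ=\log(y_\circ/(1-y_\circ))$. For each $t$, the difference $z_t-z_\circ$ is an unbounded real-analytic function of $y_\circ\in(0,1)$, so it has at most countably many zeros. Choose $y_\circ$ so that $z_t\ne z_\circ$ for all $t$. The logistic function has a positive derivative and limits $0$ and $1$. Hence there is $C'>0$, depending only on $y_\circ$, with $(y_t-y_\circ)/(z_t-z_\circ)\ge C'/(1+|z_t|)$. By \eqref{eq:fast},
\[
\frac{z_{t+1}-z_\circ}{z_t-z_\circ}\le1-\frac{CC'\eta_t}{1+\sum_{j<t}\eta_j}\longrightarrow-\infty.
\]
So there are $\chi_t\in\{0,1\}$ with $\chi_{t+1}=1-\chi_t$ and $y_t-\chi_t\to0$. Call $j$ \emph{favored} in round $t$ if $j\equiv\chi_t\pmod2$.

\paragraph{Reducing a worker's problem.} Under both $b_t$ and $\pi_t$, the actions of agent $1$ are i.i.d., so each worker faces an ordinary MDP. Let $v'$ be the value of a worker policy when resets are removed and the discount factor is $\gamma^2$. Substitution into the Bellman equation shows that its value with resets is
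\begin{equation}\label{eq:reset}
v=v'+\gamma\operatorname{mean}(v'),
\end{equation}
where the mean is over the worker's states. The two $Q$-functions also differ by a constant.

We have $v'(\mathsf G)=1/(1-\gamma^2)$ and $v'(\mathsf B)=0$. So on the states $0,\dots,J+1$, the function $\tilde v=v'-1/(1-\beta)$ is the value in a deterministic stay-or-move chain with discount factor $\beta$. In that chain, \emph{stay} at $j\ge1$ pays
\[
r_j=-f_j-h\xi/2+h\,\PP(A^1\equiv j\bmod 2),
\]
and all other rewards are zero. Under $b_t$, we have $r_j=g-f_j+o(1)$ if $j$ is favored, and $r_j=-f_j+o(1)$ otherwise. Solving the Bellman equation at $j\ge1$ gives
\begin{equation}\label{eq:adv}
q^i_t(j,\text{stay})-q^i_t(j,\text{move})=\frac{r_j-\beta(1-\beta)\tilde v_t(j-1)}{1-\beta\,\pi^i_t(\text{stay}\mid j)},
\end{equation}
where $\tilde v_t$ is the shifted value of $\pi^i_t$ in the model induced by $b_t$.

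\paragraph{Workers stay at the wrong times.} We claim that for each $j$, as $t\to\infty$:
\begin{itemize}
\item in rounds where $j$ is not favored, $(1-\beta)\tilde v_t(j)\to-f_j$, and for $j\ge1$ the worker stays at $j$ with probability tending to $1$;
\item in rounds where $j$ is favored, $(1-\beta)\tilde v_t(j)\to-\beta f_{j-1}$, and for $j\ge1$ the worker moves from $j$ with probability tending to $1$.
\end{itemize}
This is clear for $j=0$. Assume it for $j-1$, and note that exactly one of $j-1$ and $j$ is favored in each round. When $j$ is favored, the numerator in \eqref{eq:adv} tends to $g-f_j+\beta f_{j-1}=g/2$. When $j$ is not favored, it tends to $-f_j+\beta^2f_{j-2}\le-g/2$. The denominator lies in $(0,1]$.

By \eqref{eq:greedy}, the \emph{next} policy stays in the first case and moves in the second, with probability tending to $1$. By then the favored parity has switched. This proves the statements about actions, and the statements about values follow from the Bellman equation at $j$.

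\paragraph{The loss.} In round $t$, start every worker at the state $j\in\{J,J+1\}$ that is not favored, and evaluate the joint policy $\pi_t$. Now $r_j\le-f_j+o(1)$, so each worker's shifted value at $j$ is at most $-f_j/(1-\beta)+o(1)$.

Keep agents $1$ and $2$ fixed, and give each worker an optimal policy of its problem without resets. This does not decrease $v'$ at any state. It makes $\tilde v(j)\ge0$, because always moving has shifted value zero. By \eqref{eq:reset}, each worker gains at least $f_j/(1-\beta)-o(1)$, and no other agent is affected. Since $f_j\ge g/(4(1-\beta))$, \eqref{eq:const} gives
\[
\liminf_{t\to\infty}\|V_*-V_{\pi_t}\|\ge\frac{(n-2)g}{4(1-\beta)^2}\ge\frac{(n-2)\lambda}{192(1-\gamma)^3}.
\]
This completes the proof.\qed

\end{document}
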